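# Staggered additive Schwarz preconditioners with minimal overlap for elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much overlap a symmetric positive definite two-level additive Schwarz preconditioner needs for the Poisson control problem. The control acts on the whole of a planar polygon, and linear elements are used on a regular refinement of the coarse mesh. If the state and the scaled adjoint state are given the same subspace solvers, the condition number is at least $c(1+\min\{H,\alpha^{1/4}\}/\delta)$, whatever these solvers are. Here $H$ is the subdomain size, $\delta$ the overlap and $\alpha$ the regularization parameter. We then construct explicit local solvers which assign the interface values of the two variables to opposite subdomains. Their condition number is bounded independently of the mesh size $h$, of $H$ and of $\alpha$ with two element layers of overlap, and with one layer when $\alpha\ge H^4$. No choice of positive definite local solvers achieves this for the state equation alone.

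**Key words.** Additive Schwarz method, minimal overlap, elliptic optimal control problem, lower bound, preconditioned MINRES method.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. We consider the problem

$$\min_{u\in L^2(\Omega)}\ \frac12\|y-y_d\|_0^2+\frac\alpha2\|u\|_0^2\quad\text{subject to}\quad-\Delta y=f+u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega .$$

Put $\varepsilon=\alpha^{1/2}$ and let $q=-\varepsilon u$ be the scaled adjoint state. The solution is characterized by

$$y+\varepsilon\Delta q=y_d,\qquad \varepsilon\Delta y-q=-\varepsilon f,\qquad y,q\in H_0^1(\Omega).\tag{1}$$

Tan, Gong and Yan [14] proposed a symmetric positive definite (SPD) two-level additive Schwarz preconditioner $P_{\rm SPD}$ for the discretization of (1), based on the norms of [12, 16]. They proved that it is robust under the assumption of generous overlap, $\delta\ge\beta H$. Without this assumption their argument gives the bound $C(1+H/\delta)$, and the loss is visible in their experiments. For $\alpha=1$, $H=1/4$ and $\delta=h$, the MINRES count rises from 72 to 220 as $H/h$ goes from 4 to 32.

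For the Poisson equation the bound $C(1+H/\delta)$ is due to Dryja and Widlund [5], and Brenner [2] showed that it is sharp. Standard nonoverlapping methods lose a power of $\log(H/h)$, see [15]. Bounds independent of $h$ are known when one adds solves on large regions around the cross points [13] or a nonlocal exchange operator [3].

For control problems, Gong, Kwok and Tan [6] bound the rate of the alternating Schwarz method by its rate for the state equation. Neumann–Neumann and BDDC preconditioners are studied in [7, 11, 1]. Liu and Zhang [11] prove polylogarithmic GMRES bounds for sufficiently small subdomains. We know of no bound independent of $H/h$ for an SPD additive Schwarz method for (1) with overlap $O(h)$ and the standard coarse space.

We keep the subspaces and the additive form used in [14], and ask what can be gained by changing only the subspace solvers. For the spectral condition number $\kappa$ of the preconditioned system, on regularly refined meshes, we prove the following.

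1. If $y$ and $q$ are given the same SPD solvers, as in $P_{\rm SPD}$, then $\kappa\ge c(1+\min\{H,\alpha^{1/4}\}/\delta)$ (Theorem 6.1).
2. There are block diagonal SPD solvers with $\kappa\le C$ for $\delta=h$ and $\alpha\ge H^4$, and for $\delta=2h$ and every $\alpha>0$ (Theorems 4.7 and 5.1).
3. For $\delta=h$ and $\alpha<H^4$ one can achieve $\kappa\le C_\gamma(H/h)^\gamma$ for any $\gamma>0$. One can achieve $\kappa\le C$ if the coarse hat functions are narrowed to width about $\max\{h,\alpha^{1/4}\}$.

The construction rests on two ideas. First, on each coarse edge the values of $y$ belong to one adjacent subdomain and those of $q$ to the other. The discrete normal derivative of each variable then serves as a Lagrange multiplier for the jump of the other. Block preconditioning of formulations with interface multipliers is well established [8, 10]. Here the multipliers are found among the existing unknowns, and the linear system is unchanged.

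Second, reciprocal weights of Kondrat'ev type [9] at the cross points remove the logarithms. Discrete inf-sup conditions in such pairs of spaces were used by D'Angelo [4] for problems with singular sources. We prove the uniform version that we need.

Section 2 describes the subspaces and Section 3 defines the preconditioner. Section 4 proves its robustness, and Section 5 treats small $\alpha$ without changing the subspaces. Section 6 contains the lower bound, and Section 7 the matrix form.

We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ inner product and norm. The constants $c,C>0$ depend only on the shape regularity and quasi-uniformity of the coarse mesh and, after Lemma 4.2, on an exponent $\gamma$. The notation $A\simeq B$ means $cB\le A\le CB$.

## 2. Discretization and the space decomposition

Let $\mathcal T_0$ be a conforming, shape regular and quasi-uniform triangulation of $\Omega$ with mesh size $H$ and at least one interior edge. We obtain $\mathcal T_{j+1}$ from $\mathcal T_j$ by joining edge midpoints. Put $h_j=2^{-j}H$, and let $U_j\subset H_0^1(\Omega)$ be the linear finite element space on $\mathcal T_j$. Fix $L\ge2$ and write $h=h_L$, $V_H=U_0$, $V_h=U_L$ and $Z_h=V_h\times V_h$.

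The letters $T$, $e$ and $\nu$ denote closed coarse triangles, interior coarse edges and coarse vertices. The fine nodal basis functions are $\chi_x$, and $I_h$ is nodal interpolation.

With $a(u,v)=(\nabla u,\nabla v)$, the discrete form of (1) has the symmetric bilinear form

$$k((y,q),(\phi,\psi))=(y,\phi)-\varepsilon a(\phi,q)-\varepsilon a(y,\psi)-(q,\psi)\tag{2}$$

and the right-hand side $(y_d,\phi)-\varepsilon(f,\psi)$. Let $K:Z_h\to Z_h'$ be the operator of $k$.

We enlarge each $T$ by $n\ge1$ layers of fine elements and put $\delta=nh$. Let $V_T\subset V_h$ consist of the functions supported in the enlarged region. For $\delta=h$ it contains $\chi_x$ for all nodes $x\in T\cap\Omega$. For $\delta=2h$ it also contains the basis functions of their neighbours in $\Omega$.

An *SPD Schwarz preconditioner* is an operator

$$P=\sum_iR_i'K_i^{-1}R_i.\tag{3}$$

Here $R_i'$ runs over the inclusions of $V_H\times V_H$ and of the spaces $V_T\times V_T$ into $Z_h$, and each $K_i$ is SPD. The preconditioner $P_{\rm SPD}$ uses the form $\varepsilon a(\cdot,\cdot)+(\cdot,\cdot)$ for both components on each subspace.

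Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest moduli of the eigenvalues of $PK$, and let $\kappa(PK)=\lambda_{\max}/\lambda_{\min}$. These two numbers are the continuity and inf-sup constants of $k$ in the norm $\langle P^{-1}z,z\rangle^{1/2}$.

We shall define preconditioners through this norm. Let $J_i:X_i\to Z_h$ be linear maps from finite dimensional Hilbert spaces whose ranges span $Z_h$. Then $P=\sum_iJ_iJ_i^*$ is SPD, and the formula for the minimum norm solution gives

$$\langle P^{-1}z,z\rangle=\min\Big\{\sum_i\|x_i\|_{X_i}^2:\ z=\sum_iJ_ix_i\Big\}.\tag{4}$$

We call this norm *subordinate* if each $J_i$ has its range in one of the subspaces of (3). In that case $P$ has the form (3) with positive semidefinite operators in place of the $K_i^{-1}$. Adding a small multiple of the identity matrix to each makes it definite and changes $P$ arbitrarily little. It therefore suffices to construct subordinate norms.

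## 3. Definition of the staggered preconditioner

### 3.1. The weighted norms

Put

$$\eta=\max\{\varepsilon,h^2\},\qquad b(u,v)=\eta\,a(u,v)+(u,v),\qquad\|u\|_b^2=b(u,u).$$

Let $m\in\{0,\dots,L\}$ be the smallest index with $h_m^2\le\eta$, and let $\ell=h_m$. Then $m=0$ exactly when $\alpha\ge H^4$. If $m\ge1$, then $\eta<4\ell^2$.

For each coarse vertex $\nu$, including those on $\partial\Omega$, let $\varphi_{\nu,j}$ be its hat function on $\mathcal T_j$ and let $\omega_{\nu,j}$ be the support of $\varphi_{\nu,j}$. Define the rings

$$D_{\nu,j}=\omega_{\nu,j}\setminus\omega_{\nu,j+1}\quad(m<j<L),\qquad D_{\nu,L}=\omega_{\nu,L}\quad(\text{if }m<L).$$

They have disjoint interiors. Set $d=h_j$ on $D_{\nu,j}$ and $d=\ell$ elsewhere. For $0<\gamma\le1$ put

$$\rho=(d/\ell)^\gamma,\qquad\rho_j=2^{-\gamma(j-m)},$$

$$\|u\|_\pm^2=\eta\int_\Omega\rho^{\pm1}|\nabla u|^2+\|u\|_0^2,\qquad|||u|||_\pm^2=\eta\int_\Omega\rho^{\pm1}\big(|\nabla u|^2+d^{-2}u^2\big).$$

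The sign $+$ always refers to the state and the sign $-$ to the adjoint state. An additional subscript, as in $b_T$ or $\|\cdot\|_{\pm,T}$, restricts the domain of integration.

We use the following subspaces of $V_h$:

- $V^\circ$ consists of the functions vanishing at all coarse vertices.
- $V_c=\operatorname{span}\{\chi_\nu:\nu\in\Omega\}$.
- $V_*^-=\operatorname{span}\{\varphi_{\nu,m}:\nu\in\Omega\}$, which is $V_H$ if $m=0$.
- $V_*^+=V_H$ if $m=0$, and $V_*^+=\{0\}$ if $m\ge1$.

### 3.2. The local solvers

For each interior edge $e$, label its two triangles $T_e^+$ and $T_e^-$ in any way. We call $e$ a *plus edge* of $T_e^+$ and a *minus edge* of $T_e^-$. On $W_T=\{u|_T:u\in V^\circ\}$ we define two pairs of maps.

- $E_T^\pm:W_T\to W_T$ keeps the nodal values on the $\pm$ edges of $T$ and sets all others to zero.
- $J_T^\pm:W_T\to V_h$ keeps the nodal values in the interior of $T$ and on its $\pm$ edges, and sets all other nodal values in $\Omega$ to zero.

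The range of $J_T^\pm$ lies in $V_T$ already for $\delta=h$. Every $u\in V^\circ$ satisfies $u=\sum_TJ_T^\pm(u|_T)$. Define Hilbert norms on $W_T$ by

$$N_T^\pm(w)^2=|||w|||_{\pm,T}^2+\sup_{0\ne v\in W_T}\frac{b_T(w,E_T^\pm v)^2}{|||v|||_{\mp,T}^2}.\tag{5}$$

The last term measures the discrete flux of $w$ through the $\pm$ edges. Finally, let

$$\|y\|_Y^2=\min\Big\{\|y_0\|_b^2+|||y_c|||_+^2+\sum_TN_T^+(w_T)^2:\ y=y_0+y_c+\sum_TJ_T^+w_T\Big\},\tag{6}$$

$$\|q\|_Q^2=\min\Big\{\|q_0\|_b^2+\sum_TN_T^-(v_T)^2:\ q=q_0+\sum_TJ_T^-v_T\Big\},\tag{7}$$

where $y_0\in V_*^+$, $y_c\in V_c$, $q_0\in V_*^-$ and $w_T,v_T\in W_T$.

The *staggered preconditioner* $P_{\rm ST}$ is the block diagonal operator associated by (4) with $\|y\|_Y^2+\|q\|_Q^2$. The functions $\chi_\nu$ have disjoint supports, so the term $y_c$ splits into one-dimensional local terms. Hence the norm is subordinate for $\delta=h$ when $m=0$. For $m\ge1$ it is subordinate if $V_*^-$ replaces $V_H$.

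## 4. The robustness of the preconditioner $P_{\rm ST}$

We first reduce the analysis of $k$ to that of $b$.

**Lemma 4.1.** *Suppose that two Hilbert norms on $V_h$ satisfy*

$$\|u\|_0\le C\min\{\|u\|_Y,\|u\|_Q\},\qquad\sup_{q\neq0}\frac{b(y,q)}{\|q\|_Q}\simeq\|y\|_Y.\tag{8}$$

*Then $c\le\lambda_{\min}\le\lambda_{\max}\le C$ for the norm $\|(y,q)\|^2=\|y\|_Y^2+\|q\|_Q^2$.*

*Proof.* By transposition, the second relation in (8) also holds with $Y$ and $Q$ interchanged. So the form $k_b((y,q),(\phi,\psi))=-b(y,\psi)-b(\phi,q)$ is uniformly continuous and inf-sup stable.

Since $0\le\eta-\varepsilon\le h^2$, the inverse inequality gives $|(k-k_b)(z,z')|\le C\|z\|_0\|z'\|_0$. Thus $k$ is uniformly continuous and, with $\|\cdot\|_*$ the dual norm,

$$\|z\|\le C(\|Kz\|_*+\|z\|_0).\tag{9}$$

We have $k((y,q),(y,-q))=\|y\|_0^2+\|q\|_0^2$. Hence the problem $k(z^*,\cdot)=(z,\cdot)$ has a solution with $\|z^*\|_0\le\|z\|_0$, and (9) gives $\|z^*\|\le C\|z\|_0$. Therefore

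$$\|z\|_0^2=k(z,z^*)\le C\|Kz\|_*\|z\|_0.$$

Inserting this in (9) gives $\|z\|\le C\|Kz\|_*$. □

We collect some elementary facts, with constants independent of $\gamma$. Summing over the rings gives

$$\int_{\omega_{\nu,j}}\rho^{\pm1}\le Ch_j^2\rho_j^{\pm1}\quad(m\le j\le L),\qquad\int_\sigma\rho^{\pm1}\le C\ell^2\quad(\sigma\in\mathcal T_m).\tag{10}$$

From the Cauchy–Schwarz inequality, the bound $\eta\rho^{\pm1}d^{-2}\ge1$ and (10), we obtain

$$|b_T(u,v)|\le\|u\|_{+,T}\|v\|_{-,T},\qquad\|u\|_{\pm,T}\le|||u|||_{\pm,T},\qquad\|u_0\|_{\pm,T}\le C\|u_0\|_{b,T}\ \ (u_0\in U_m).\tag{11}$$

Let $G$ be one of $\omega_{\nu,j}$, $D_{\nu,j}$ and $D_{\nu,j}\cup D_{\nu,j+1}$. It consists of boundedly many shape regular triangles of size comparable to $h_j$, connected through edges. If $\nu\in\partial\Omega$, one of their edges lies on $\partial\Omega$. Let $\bar u_G$ be the mean of $u$ on $G$ if $\nu\in\Omega$, and zero otherwise. The Sobolev–Poincaré inequality gives

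$$\|u-\bar u_G\|_{0,G}\le C\|\nabla u\|_{L^1(G)}\le Ch_j\|\nabla u\|_{0,G},\qquad u\in V_h.\tag{12}$$

Let $w$ be linear on a fine triangle $\tau$. If the nodal values of $\theta$ on $\tau$ lie in $[0,1]$ and differ by at most $Ch/r$, then

$$\|I_h(\theta w)\|_{0,\tau}\le C\|w\|_{0,\tau},\qquad\|\nabla I_h(\theta w)\|_{0,\tau}\le C\big(\|\nabla w\|_{0,\tau}+r^{-1}\|w\|_{0,\tau}\big).\tag{13}$$

The inverse inequality also gives

$$|||w|||_{\pm,\tau}^2\simeq\eta\rho_L^{\pm1}\sum_{x\text{ node of }\tau}w(x)^2\qquad\text{if }d\le2h\text{ on }\tau.\tag{14}$$

**Lemma 4.2.** *There is $\gamma_0\in(0,1]$, depending only on the mesh constants, such that for $\gamma\le\gamma_0$*

$$\|u\|_+\le C\sup_{0\ne v\in V_h}\frac{b(u,v)}{\|v\|_-},\qquad u\in V_h.$$

*Proof.* For $m<j<L$, the function $\xi_{\nu,j}=\min\{1,2\varphi_{\nu,j}\}$ equals one on $\omega_{\nu,j+1}$ and vanishes outside $\omega_{\nu,j}$. Define elements of $V_h$ by

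$$u_{\nu,j}=I_h\big(\xi_{\nu,j}(u-\bar u_{D_{\nu,j}})\big),\qquad u_{\nu,L}=0,\qquad v=u-\sum_\nu\sum_{j=m+1}^L(\rho_{j-1}-\rho_j)u_{\nu,j}.$$

Since $\rho=1-\sum_{\nu,j}(\rho_{j-1}-\rho_j)1_{\omega_{\nu,j}}$, we have

$$\nabla v-\rho\nabla u=\sum_{\nu,j}(\rho_{j-1}-\rho_j)\big(1_{\omega_{\nu,j}}\nabla u-\nabla u_{\nu,j}\big).$$

The last bracket is supported in $D_{\nu,j}$. By (12) and (13), its $L^2$ norm is at most $C\|\nabla u\|_{0,D_{\nu,j}}$. Also $\rho_{j-1}-\rho_j=(2^\gamma-1)\rho_j\le\gamma\rho_j$. Hence

$$\|\rho^{-1/2}(\nabla v-\rho\nabla u)\|_0\le C\gamma\|\rho^{1/2}\nabla u\|_0.$$

Next, $|D_{\nu,j}|\simeq|\omega_{\nu,j}|$, so (12), (13) and (10) give

$$\|u_{\nu,j}\|_0\le C\|\nabla u\|_{L^1(\omega_{\nu,j})}\le Ch_j\rho_j^{-1/2}\|\rho^{1/2}\nabla u\|_{0,\omega_{\nu,m+1}}.$$

We sum over $j$ and use that the sets $\omega_{\nu,m+1}$ have disjoint interiors. This gives $\|v-u\|_0\le C\gamma\ell\|\rho^{1/2}\nabla u\|_0\le C\gamma\|u\|_+$.

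It follows that $b(u,v)\ge(1-C\gamma)\|u\|_+^2$ and $\|v\|_-\le C\|u\|_+$. □

From now on $\gamma\in(0,\gamma_0]$ is fixed, and constants may depend on it.

**Lemma 4.3.** *Every $y,q\in V_h$ can be written as $y=y_0+y_c+y^\circ$ and $q=q_0+q^\circ$, with $y_0\in V_*^+$, $y_c\in V_c$, $q_0\in V_*^-$ and $y^\circ,q^\circ\in V^\circ$, so that*

$$\|y_0\|_b+|||y_c|||_++|||y^\circ|||_+\le C\|y\|_+,\qquad\|q_0\|_b+|||q^\circ|||_-\le C\|q\|_-.$$

*Proof.* Let $u=y$ for the sign $+$ and $u=q$ for the sign $-$. Put

$$G_\nu=\|\rho^{\pm1/2}\nabla u\|_{0,\omega_{\nu,m}},\qquad\mu_\nu=\bar u_{\omega_{\nu,m}}.$$

By (10) and (12), $\|u-\mu_\nu\|_{0,\omega_{\nu,m}}\le C\ell G_\nu$. Set $c_\nu=\mu_\nu$ for the sign $+$ and $c_\nu=u(\nu)$ for the sign $-$. We claim that

$$|c_\nu-\mu_\nu|^2+\sum_{j=m+1}^L\rho_j^{\pm1}h_j^{-2}\|u-c_\nu\|_{0,D_{\nu,j}}^2\le CG_\nu^2.\tag{15}$$

For $m=L$ this is an inverse inequality. Otherwise write $g_j=\|\nabla u\|_{0,D_{\nu,j}}$ and $\bar u_j=\bar u_{D_{\nu,j}}$. From (12),

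$$|\bar u_{m+1}-\mu_\nu|\le CG_\nu,\qquad|\bar u_j-\bar u_{j+1}|\le C(g_j+g_{j+1}),\qquad|u(\nu)-\bar u_L|\le Cg_L.$$

Consequently

$$h_j^{-1}\|u-c_\nu\|_{0,D_{\nu,j}}\le\begin{cases}C\big(G_\nu+\sum_{i\le j}g_i\big)&\text{for the sign }+,\\[2pt] C\sum_{i\ge j}g_i&\text{for the sign }-.\end{cases}$$

In both sums $\rho_j^{\pm1/2}=2^{-\gamma|i-j|/2}\rho_i^{\pm1/2}$. Young's convolution inequality and $\sum_j\rho_j\le C$ bound the sum in (15). For the sign $-$ we also have $|c_\nu-\mu_\nu|\le C(G_\nu+\sum_ig_i)\le CG_\nu$. This proves (15).

Let $u_0=\sum_\nu c_\nu\varphi_{\nu,m}\in V_*^-$. For $\sigma\in\mathcal T_m$ put

$$\Gamma_\sigma=\ell\|\nabla u_0\|_{L^\infty(\sigma)}+\ell^{-1}\|u-u_0\|_{0,\sigma}.$$

If $m=0$, then $\|u-c_\nu\|_{0,\sigma}\le C\ell G_\nu$ at all three vertices of $\sigma$, and so $\Gamma_\sigma\le C\sum_{\nu\in\sigma}G_\nu$. If $m\ge1$, then $|c_\nu|\le C(G_\nu+\ell^{-1}\|u\|_{0,\omega_{\nu,m}})$ and $\eta<4\ell^2$, and so $\eta\sum_\nu c_\nu^2\le C\|u\|_\pm^2$. In both cases

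$$\eta\sum_\sigma\Gamma_\sigma^2\le C\|u\|_\pm^2.$$

On $\sigma\cap D_{\nu,j}$ we have $|u_0-c_\nu|\le d\,\Gamma_\sigma/\ell$. Outside the rings, $d=\ell$ and $\rho=1$. With (10) and (15) we conclude that

$$\|u_0\|_b+|||u-u_0|||_\pm\le C\|u\|_\pm.$$

For the sign $-$ we have $u-u_0\in V^\circ$, which proves the second assertion.

For the sign $+$ and $m=0$, take $y_0=u_0$. For $m\ge1$ we have $|||\varphi_{\nu,m}|||_+^2\le C\eta$, hence $|||u_0|||_+\le C\|y\|_+$, and we take $y_0=0$. In both cases let $y_c=\sum_\nu(y-y_0)(\nu)\chi_\nu$. By (14), $|||y_c|||_+\le C|||y-y_0|||_+$. □

**Lemma 4.4.** *Let $e$ be the common edge of $T$ and $T'$, and let $w$ belong to $W_T$ or $W_{T'}$. There is $\Theta_{T,e}w\in W_T$ which equals $w$ on $e$ and vanishes on the other edges of $T$. The map $\Theta_{T,e}$ is uniformly bounded in each of the norms $|||\cdot|||_\pm$.*

*Proof.* Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $T$, with $e=\{\lambda_3=0\}$. Put

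$$\theta=\frac{\lambda_1}{\lambda_1+\lambda_3}\cdot\frac{\lambda_2}{\lambda_2+\lambda_3},$$

with the value zero at the vertices. Then $0\le\theta\le1$, $\theta=1$ on the open edge $e$, and $\theta=0$ on the other edges. Moreover $|\nabla\theta|$ is at most $C$ divided by the distance to the vertices.

This distance is at least $cd$ on fine triangles with $d>h$. So the nodal values of $\theta$ differ by at most $Ch/d$ on every fine triangle. For $w\in W_T$, take $\Theta_{T,e}w=I_h(\theta w)$ and apply (13).

For $w\in W_{T'}$, first compose $w$ with the affine map from $T$ onto $T'$ that fixes $e$ pointwise. This map is uniformly bi-Lipschitz and preserves the fine mesh, $d$ and $\rho$. □

For $w\in W_T$, let $\Theta_T^\pm w$ be the sum of $\Theta_{T,e}w$ over the $\pm$ edges of $T$. Then $\Theta_T^\pm w$ and $E_T^\pm w$ agree on $\partial T$.

The maps $E_T^\pm$ themselves are not uniformly bounded. The next lemma provides the bounds we need instead. Part (a) is where the staggering is used.

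**Lemma 4.5.** *Let $v,w\in W_T$ and let $E$ be $E_T^+$ or $E_T^-$. For either choice of sign in (b) and (c):*

*(a)* $|b_T(E_T^-w,E_T^+v)|\le C|||w|||_{+,T}|||v|||_{-,T}$.

*(b)* $|b_T(u,Ew)|\le C\|u\|_{b,T}|||w|||_{\pm,T}$ *for $u\in U_m$.*

*(c)* $|b_T(u,Ew)|\le C|||u|||_{\mp,T}|||w|||_{\pm,T}$ *if $u\in V_h$ vanishes on all fine triangles with $d>2h$.*

*Proof.* By (14), $E$ is uniformly bounded on each fine triangle with $d\le2h$. With (11) this gives (c).

No edge is both a plus edge and a minus edge of $T$. So only fine triangles with nodes on two different open edges contribute to (a). Such a triangle lies in some $\omega_{\nu,L-1}$, where $d\le2h$. This gives (a).

For (b), let $\sigma\in\mathcal T_m$ lie in $T$. The trace theorem in $W^{1,1}(\sigma)$ and (10) give

$$\begin{aligned}\|\nabla Ew\|_{L^1(\sigma)}+h^{-1}\|Ew\|_{L^1(\sigma)}&\le Ch\sum_{x\text{ node on }\partial\sigma}|w(x)|\le C\|w\|_{L^1(\partial\sigma)}\\&\le C\big(\|\nabla w\|_{L^1(\sigma)}+\ell^{-1}\|w\|_{L^1(\sigma)}\big)\le C\ell\eta^{-1/2}|||w|||_{\pm,\sigma}.\end{aligned}$$

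Since $u$ is linear on $\sigma$ and $h^2\le\eta$,

$$\eta\|\nabla u\|_{L^\infty(\sigma)}+h\|u\|_{L^\infty(\sigma)}\le C\ell^{-1}\eta^{1/2}\|u\|_{b,\sigma}.$$

We multiply these estimates and sum over $\sigma$. □

**Proposition 4.6.** *The norms (6) and (7) satisfy (8).*

*Proof.* The maps $J_T^\pm$ select disjoint sets of nodal values. Hence $\|\sum_TJ_T^\pm w_T\|_0^2\le C\sum_T\|w_T\|_{0,T}^2$, and the $L^2$ bound follows from (11).

*Step 1: continuity.* Take minimizing decompositions in (6) and (7). Put

$$s_T=\sum_{e:\,T=T_e^-}\Theta_{T,e}w_{T_e^+}-w_T,\qquad t_T=\sum_{e:\,T=T_e^+}\Theta_{T,e}v_{T_e^-}-v_T.$$

Comparing nodal values, we find on $T$

$$y=(y_0+y_c+w_T)+E_T^-s_T,\qquad q=(q_0+v_T)+E_T^+t_T.$$

Lemma 4.4 gives $\sum_T|||s_T|||_{+,T}^2\le C\|y\|_Y^2$ and $\sum_T|||t_T|||_{-,T}^2\le C\|q\|_Q^2$. We expand $b_T(y,q)$ and bound each term.

- The pairing of the two brackets is bounded by (11).
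- The terms $b_T(w_T,E_T^+t_T)$ and $b_T(v_T,E_T^-s_T)$ are bounded by (5).
- The terms $b_T(y_0+y_c,E_T^+t_T)$ and $b_T(q_0,E_T^-s_T)$ are bounded by Lemma 4.5(b), (c).
- The term $b_T(E_T^-s_T,E_T^+t_T)$ is bounded by Lemma 4.5(a).

Summation gives $|b(y,q)|\le C\|y\|_Y\|q\|_Q$.

*Step 2: representation of $b(y,\cdot)$.* Fix $y$ and let $M=\sup_qb(y,q)/\|q\|_Q$. We now use $v_T$, $s_T$ and $w_T$ for new functions. Let $v_T$ be the Riesz representative of $v\mapsto b(y,J_T^-v)$ in the norm $N_T^-$, and put $M_T=N_T^-(v_T)$. Testing with $q=\sum_TJ_T^-v_T$ shows that $\sum_TM_T^2\le M^2$.

Let $\Lambda v\in W_T$ represent $w\mapsto b_T(v,E_T^-w)$ in the norm $|||\cdot|||_{+,T}$. Then $N_T^-(v)^2=|||v|||_{-,T}^2+|||\Lambda v|||_{+,T}^2$. Let $g_T(v)$ be the inner product of $v_T$ and $v$ that belongs to $|||\cdot|||_{-,T}$, and let $s_T=\Theta_T^-\Lambda v_T$. Since $E_T^-s_T=E_T^-\Lambda v_T$, we obtain

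$$b(y,J_T^-v)=g_T(v)+b_T(E_T^-s_T,v),\qquad v\in W_T,\tag{16}$$

with $|g_T(v)|\le M_T|||v|||_{-,T}$ and $|||s_T|||_{+,T}\le CM_T$.

*Step 3: removal of the jumps.* The function $E_T^-s_T-s_T$ vanishes on $\partial T$. Extend it by zero and set

$$u=y-\sum_T(E_T^-s_T-s_T)\in V_h.$$

For $q\in V^\circ$, (16) gives

$$b(u,q)=\sum_T\big(g_T(q|_T)+b_T(s_T,q)\big),\qquad\text{so}\qquad|b(u,q)|\le CM|||q|||_-.$$

For $q_0\in V_*^-$ we have $|b(y,q_0)|\le M\|q_0\|_b$. By (11) and Lemma 4.5(b), also $|b(u,q_0)|\le CM\|q_0\|_b$. Lemmas 4.3 and 4.2 now yield $\|u\|_+\le CM$.

Split $u=u_0+u_c+u^\circ$ by the first part of Lemma 4.3, and put $w_T=u^\circ|_T-s_T$. On $T$ we have

$$y=r_T+E_T^-s_T,\qquad r_T:=u_0+u_c+w_T.\tag{17}$$

Comparing nodal values gives $y=u_0+u_c+\sum_TJ_T^+w_T$. The numbers

$$A_T=M_T+\|u_0\|_{b,T}+|||u_c|||_{+,T}+|||w_T|||_{+,T}$$

satisfy $\sum_TA_T^2\le CM^2$. It remains to bound the flux term in $N_T^+(w_T)$.

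*Step 4: the flux.* For $v\in W_T$, let $\tilde v=\Theta_T^+v$ and $\zeta=\tilde v-E_T^+v$. Since $\zeta$ vanishes on $\partial T$, (16) and (17) give $b_T(r_T,\zeta)=g_T(\zeta)$. Since $J_T^-E_T^+v=0$, (16) also gives $g_T(E_T^+v)=-b_T(E_T^-s_T,E_T^+v)$. Therefore

$$b_T(w_T,E_T^+v)=b_T(r_T,\tilde v)-g_T(\tilde v)-b_T(E_T^-s_T,E_T^+v)-b_T(u_0+u_c,E_T^+v).$$

By (11) and Lemmas 4.4 and 4.5, each term on the right has modulus at most $CA_T|||v|||_{-,T}$. Thus $N_T^+(w_T)\le CA_T$, and $\|y\|_Y\le CM$. □

Lemma 4.1 and Proposition 4.6 give the first main result.

**Theorem 4.7.** *For all $\alpha>0$, all $L\ge2$ and every labelling of the edges,*

$$\kappa(P_{\rm ST}K)\le C.$$

*If $\alpha\ge H^4$, this bound is attained by an SPD Schwarz preconditioner (3) with $\delta=h$. If $\alpha<H^4$, the same holds with $V_*^-$ in place of $V_H$.*

## 5. Small regularization parameters

For $\alpha<H^4$, the functions $\varphi_{\nu,m}$ in general lie in none of the subspaces of (3). We now replace them by local functions.

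**Theorem 5.1.** *Let $0<\alpha<H^4$ and $0<\gamma\le\gamma_0$. There are block diagonal SPD Schwarz preconditioners (3) such that*

*(a) $\kappa(PK)\le C_\gamma(\ell/h)^\gamma$ for $\delta=h$;*

*(b) $\kappa(PK)\le C$ for $\delta=2h$.*

*Proof.* Here $m\ge1$, so $V_*^+=\{0\}$. The functions $\varphi_{\nu,m}$ are $b$-orthogonal, with $\|\varphi_{\nu,m}\|_b^2\simeq\eta$.

For an interior vertex $\nu$, let $T_1,\dots,T_n$ be its triangles and $x_1,\dots,x_n$ its fine neighbours. The number $n$ is bounded by shape regularity. Put

$$\phi_l=(\varphi_{\nu,m}-\chi_\nu)|_{T_l},\qquad\psi_{\nu,l}^\circ=J_{T_l}^-\phi_l+\frac1n\chi_\nu.$$

Then $\psi_{\nu,l}^\circ\in V_{T_l}$ for $\delta=h$, and $\sum_l\psi_{\nu,l}^\circ=\varphi_{\nu,m}$. We also have

$$\psi_{\nu,l}^\circ=\frac1n\varphi_{\nu,m}+J_{T_l}^-\phi_l-\frac1n\sum_{i=1}^nJ_{T_i}^-\phi_i.$$

Summation over the rings and Lemma 4.5(b), (c) give $N_{T_l}^-(\phi_l)^2\le C\eta/\rho_L$. Hence

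$$\Big\|\sum_{\nu,l}t_{\nu,l}\psi_{\nu,l}^\circ\Big\|_Q^2\le C\eta\rho_L^{-1}\sum_{\nu,l}t_{\nu,l}^2.\tag{18}$$

*(a)* Define

$$\|q\|_{Q_1}^2=\min\Big\{\eta\rho_L^{-1}\sum t_{\nu,l}^2+\sum N_T^-(v_T)^2:\ q=\sum t_{\nu,l}\psi_{\nu,l}^\circ+\sum J_T^-v_T\Big\}.$$

By (18) and $\sum_l\psi_{\nu,l}^\circ=\varphi_{\nu,m}$,

$$c\|q\|_Q\le\|q\|_{Q_1}\le C\rho_L^{-1/2}\|q\|_Q.$$

The product of the norms $Y$ and $Q_1$ is subordinate for $\delta=h$. Comparison with the norm of Theorem 4.7 gives $\kappa\le C/\rho_L=C(\ell/h)^\gamma$.

*(b)* For $\delta=2h$, the functions $\chi_\nu,\chi_{x_1},\dots,\chi_{x_n}$ belong to every $V_{T_l}$. Their supports lie in $\omega_{\nu,L-1}\subset\omega_{\nu,1}$, and $d\le2h$ on $\omega_{\nu,L-1}$. For each sign, $\chi_{x_i}=J_T^\pm(\chi_{x_i}|_T)$ for one triangle $T$ at $\nu$. By (14) and Lemma 4.5(c),

$$N_T^\pm(\chi_{x_i}|_T)^2\le C\eta\rho_L^{\pm1},\qquad|||\chi_\nu|||_+^2\simeq\eta\rho_L.\tag{19}$$

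*The adjoint norm.* By the Friedrichs and inverse inequalities, the eigenvalues of the matrix $(b(\chi_{x_i},\chi_{x_l}))_{i,l<n}$ are comparable to $\eta$. Also $|b(\chi_{x_i},\psi_{\nu,l}^\circ)|\le C\eta$. So there are combinations $\zeta_l$ of $\chi_{x_1},\dots,\chi_{x_{n-1}}$, with bounded coefficients, such that $\psi_{\nu,l}=\psi_{\nu,l}^\circ+\zeta_l$ satisfies

$$b(\chi_{x_i},\psi_{\nu,l})=\begin{cases}\eta,&i=l,\\0,&i\ne l,\end{cases}\qquad i,l<n.\tag{20}$$

Put $\psi_{\nu,n}=\psi_{\nu,n}^\circ-\sum_{l<n}\zeta_l$. The functions $\psi_{\nu,l}\in V_{T_l}$ are supported in $\omega_{\nu,1}$ and sum to $\varphi_{\nu,m}$. They satisfy $\|\psi_{\nu,l}\|_0^2\le C\eta$ and, by (18) and (19), $\|\psi_{\nu,l}\|_Q^2\le C\eta/\rho_L$. Define

$$\|q\|_{Q_2}^2=\min\Big\{\eta\sum t_{\nu,l}^2+\sum N_T^-(v_T)^2:\ q=\sum t_{\nu,l}\psi_{\nu,l}+\sum J_T^-v_T\Big\}.$$

Then $\|q\|_0\le C\|q\|_{Q_2}$.

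By (4), the squared $Q_2$-dual norm of a functional $F$ is $\eta^{-1}\sum F(\psi_{\nu,l})^2+\sum_T\|F\circ J_T^-\|^2$, where the last norms are dual to $N_T^-$. For $Q$, the first sum is replaced by a quantity comparable to $\eta^{-1}\sum F(\varphi_{\nu,m})^2$. Since $\varphi_{\nu,m}=\sum_l\psi_{\nu,l}$, Proposition 4.6 gives

$$\sup_{q\ne0}\frac{b(y,q)^2}{\|q\|_{Q_2}^2}\simeq[y]^2:=\|y\|_Y^2+\eta^{-1}\sum_{\nu,l}b(y,\psi_{\nu,l})^2.\tag{21}$$

*The state norm.* Let $X_T$ consist of the vertices of $T$ that lie in $\Omega$, together with all their fine neighbours. For $w\in W_T$ and $\beta\in\mathbb R^{X_T}$ put

$$y_T=J_T^+w+\sum_{x\in X_T}\beta_x\chi_x\in V_T,\qquad S_T^2=N_T^+(w)^2+\eta\rho_L|\beta|^2.$$

Minimizing over all such pairs, define

$$\|y\|_{Y_2}^2=\min\Big\{\sum_T\Big(S_T^2+\eta^{-1}\sum_{\nu\in T\cap\Omega}\sum_lb(y_T,\psi_{\nu,l})^2\Big):\ y=\sum_Ty_T\Big\}.$$

The product of the norms $Y_2$ and $Q_2$ is subordinate for $\delta=2h$. By (21) and Lemma 4.1, it remains to prove that $\|y\|_{Y_2}\simeq[y]$.

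From (19) we obtain

$$\Big\|\sum_Ty_T\Big\|_Y^2\le C\sum_TS_T^2,\qquad\text{and in particular}\qquad\|y_T\|_Y\le CS_T.$$

If $\nu\notin T$, then $\varphi_{\nu,0}\le2^{1-L}\le1/2$ on the support of $y_T$, whereas $\varphi_{\nu,0}>1/2$ in the interior of $\omega_{\nu,1}$. Thus

$$b(y_T,\psi_{\nu,l})=0\qquad\text{if }\nu\notin T.\tag{22}$$

These two facts give $[y]\le C\|y\|_{Y_2}$.

Conversely, take a minimizer in (6) and assign each vertex term to one adjacent triangle. This gives $y=\sum_Ty_T$ with $\sum_TS_T^2\le C\|y\|_Y^2$. At each interior vertex $\nu$ and for $i,l<n$, put $t_{il}=b(y_{T_i},\psi_{\nu,l})$. By Proposition 4.6,

$$t_{il}^2\le C\eta\rho_L^{-1}S_{T_i}^2.$$

For each $i<n$, subtract $\eta^{-1}\sum_{l<n}t_{il}\chi_{x_l}$ from $y_{T_i}$ and add it to $y_{T_n}$. Since $\eta\rho_L(t_{il}/\eta)^2\le CS_{T_i}^2$, the new decomposition still satisfies $\sum_TS_T^2\le C\|y\|_Y^2$. The changes at $\nu$ are supported in $\omega_{\nu,1}$, so they do not affect the functionals at other vertices.

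By (20) and (22), the new decomposition satisfies, for $l<n$,

$$b(y_{T_i},\psi_{\nu,l})=0\quad(i<n),\qquad b(y_{T_n},\psi_{\nu,l})=b(y,\psi_{\nu,l}).$$

For $l=n$ we use $\psi_{\nu,n}=\varphi_{\nu,m}-\sum_{l<n}\psi_{\nu,l}$ and

$$|b(y_T,\varphi_{\nu,m})|\le C\|y_T\|_Y\|\varphi_{\nu,m}\|_Q\le C\eta^{1/2}S_T.$$

Hence $\|y\|_{Y_2}\le C[y]$. □

The norms above depend on the mesh. They nevertheless give a uniform error bound in the norm of the cost functional.

**Corollary 5.2.** *Let $(y^j,q^j)$ be the MINRES iterates, started from zero, with the preconditioner of Theorem 4.7 or Theorem 5.1(b). Let $(y_h,q_h)$ be the discrete solution. There is $\vartheta<1$, independent of $h$, $H$ and $\alpha$, such that*

$$\|y_h-y^j\|_0+\|q_h-q^j\|_0\le C\vartheta^j\big(\|y_d\|_0+\alpha^{1/2}\|f\|_0\big).$$

*Proof.* After $j$ steps, the dual norm of the residual is at most $2((\kappa-1)/(\kappa+1))^{\lfloor j/2\rfloor}$ times its initial value. By the first part of (8), the initial value is at most $C(\|y_d\|_0+\varepsilon\|f\|_0)$. By (8) and $\lambda_{\min}\ge c$, the residual controls the $L^2$ error. □

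## 6. A lower bound for equal solvers

The different treatment of $y$ and $q$ cannot be avoided within block diagonal solvers.

**Theorem 6.1.** *Let $P$ have the form (3) with $K_i=\operatorname{diag}(C_i,C_i)$, where the $C_i$ are arbitrary SPD operators. Then*

$$\kappa(PK)\ge c\Big(1+\frac{\min\{H,\alpha^{1/4}\}}{\delta}\Big).$$

*The bound remains true if $V_H$ is replaced by any subspace of $U_m$, for example by $V_*^-$.*

*Proof.* We have $\kappa\ge1$ and $2\ell\ge\min\{H,\alpha^{1/4}\}$. So it suffices to show $\kappa\ge c\ell/\delta$ when $\delta\le c_0\ell$, for a small constant $c_0<1$. In this case $m<L$, and hence $\eta=\varepsilon$.

Write $P=\operatorname{diag}(P_1,P_1)$ and $N(u)=\langle P_1^{-1}u,u\rangle$. Continuity gives

$$\|u\|_b^2=k((u,0),(u,-u))\le\sqrt2\,\lambda_{\max}N(u).\tag{23}$$

Let $F\in V_h'$ have coefficients $F_j$ in an $L^2$-orthonormal eigenbasis of $a$, with eigenvalues $\mu_j$. Then

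$$\sum_j\frac{F_j^2}{1+\varepsilon\mu_j}\le\sum_j\frac{(1+\varepsilon\mu_j)F_j^2}{1+\varepsilon^2\mu_j^2}=\langle(F,-F),K^{-1}(F,0)\rangle\le\frac{\sqrt2}{\lambda_{\min}}\langle F,P_1F\rangle.$$

By duality, $N(u)\le\sqrt2\,\lambda_{\min}^{-1}\|u\|_b^2$.

Let $u=u_0+\sum_Tu_T$ be the minimizing decomposition for $N(u)$. Each component satisfies $N(u_i)\le\langle C_iu_i,u_i\rangle$ by (4). Applying (23) to the components, we get

$$\sum_T\|u_T\|_b^2\le\sqrt2\,\lambda_{\max}N(u)\le2\kappa\|u\|_b^2.\tag{24}$$

As in [2], we now choose a function with no stable decomposition. Let $e'$ be an edge of $\mathcal T_m$ contained in an interior coarse edge $T\cap T'$, and let $e''$ be the middle half of $e'$. Let $u\in U_{m+1}$ be the hat function at the midpoint of $e'$. Then $\|u\|_b^2\le C\varepsilon$. Since $u_0$ is affine on $e'$, we have $\|u-u_0\|_{L^2(e'')}^2\ge c\ell$.

For small $c_0$, only the local components $u_T$ and $u_{T'}$ can be nonzero on $e''$. Each vanishes beyond distance $\delta$ from its own triangle. Integration along the normal to $e''$ gives

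$$c\ell\le\|u_T+u_{T'}\|_{L^2(e'')}^2\le2\delta\big(\|\nabla u_T\|_0^2+\|\nabla u_{T'}\|_0^2\big)\le C\delta\kappa,$$

where the last step uses (24). □

For $\alpha\ge H^4$ and $\delta\le H$, this matches the bound $C(1+H/\delta)$ that the proof of [14, Lemma 4.4] gives for $P_{\rm SPD}$. In that range $P_{\rm SPD}$ is optimal, up to a constant, among preconditioners with equal solvers.

**Remark 6.2.** For the state equation alone, any SPD subspace solvers satisfy $\lambda_{\min}N(u)\le a(u,u)\le\lambda_{\max}N(u)$. This gives (24) with $a$ in place of $b$, and the last part of the proof, with $m=0$, yields $\kappa\ge cH/\delta$. Thus, on the same subspaces with $\delta=2h$, the best possible condition number is of order $H/h$ for the state equation and of order one for the optimality system.

## 7. Matrix form and concluding remarks

Let $\mathbf B_T$ and $\mathbf G_T^\pm$ be the matrices of $b_T$ and $|||\cdot|||_{\pm,T}^2$ in the nodal basis of $W_T$. The maps $E_T^\pm$ and $J_T^\pm$ are represented by zero-one matrices $\mathbf E_T^\pm$ and $\mathbf J_T^\pm$, of which the first is diagonal. The matrix of (5) is

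$$\mathbf G_T^\pm+\mathbf B_T\mathbf E_T^\pm(\mathbf G_T^\mp)^{-1}\mathbf E_T^\pm\mathbf B_T.$$

For a residual $(\mathbf r^+,\mathbf r^-)$, the contribution of $T$ to $P_{\rm ST}$ is therefore $(\mathbf J_T^+\mathbf w^+,\mathbf J_T^-\mathbf w^-)$, where

$$\begin{pmatrix}\mathbf G_T^\pm&\mathbf B_T\mathbf E_T^\pm\\\mathbf E_T^\pm\mathbf B_T&-\mathbf G_T^\mp\end{pmatrix}\begin{pmatrix}\mathbf w^\pm\\\mathbf v^\pm\end{pmatrix}=\begin{pmatrix}(\mathbf J_T^\pm)^{\mathsf T}\mathbf r^\pm\\0\end{pmatrix}.$$

One application of $P_{\rm ST}$ needs two independent sparse solves per subdomain, each with two unknowns per node. It also needs a diagonal scaling at the vertices and the coarse solves, which are diagonal when $\alpha<H^4$. The preconditioners of Theorem 5.1 need no coarse solve and modify the local solvers by terms of bounded rank.

We have not carried out numerical experiments, and we make no claim about the value of $H/h$ from which $P_{\rm ST}$ is faster than $P_{\rm SPD}$. For $\delta=h$, $\alpha<H^4$ and the unchanged coarse space $V_H$, we have proved only the bound of Theorem 5.1(a). Whether a uniform bound holds in this case remains open.

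## References

[1] Antil, H., Kirk, K.L.A. and Rakhimov, U., A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

[2] Brenner, S.C., Lower bounds for two-level additive Schwarz preconditioners with small overlap. SIAM J. Sci. Comput., 21(2000), pp. 1657-1669.

[3] Claeys, X. and Parolin, E., Robust treatment of cross points in optimized Schwarz methods. arXiv:2003.06657, 2020.

[4] D'Angelo, C., Finite element approximation of elliptic problems with Dirac measure terms in weighted spaces: applications to one- and three-dimensional coupled problems. SIAM J. Numer. Anal., 50(2012), pp. 194-215.

[5] Dryja, M. and Widlund, O.B., Domain decomposition algorithms with small overlap. SIAM J. Sci. Comput., 15(1994), pp. 604-620.

[6] Gong, W., Kwok, F. and Tan, Z., Convergence analysis of the Schwarz alternating method for unconstrained elliptic optimal control problems. arXiv:2201.00974, 2022.

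[7] Heinkenschloss, M. and Nguyen, H., Neumann-Neumann domain decomposition preconditioners for linear-quadratic elliptic optimal control problems. SIAM J. Sci. Comput., 28(2006), pp. 1001-1028.

[8] Klawonn, A. and Widlund, O.B., A domain decomposition method with Lagrange multipliers and inexact solvers for linear elasticity. SIAM J. Sci. Comput., 22(2000), pp. 1199-1219.

[9] Kondrat'ev, V.A., Boundary value problems for elliptic equations in domains with conical or angular points. Trudy Moskov. Mat. Obshch., 16(1967), pp. 209-292.

[10] Kuznetsov, Yu.A., Efficient iterative solvers for elliptic finite element problems on nonmatching grids. Russian J. Numer. Anal. Math. Modelling, 10(1995), pp. 187-211.

[11] Liu, S. and Zhang, J., Convergence analysis of a balancing domain decomposition method for an elliptic optimal control problem with HDG discretizations. arXiv:2508.13997, 2025.

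[12] Schöberl, J. and Zulehner, W., Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. SIAM J. Matrix Anal. Appl., 29(2007), pp. 752-773.

[13] Smith, B.F., An optimal domain decomposition preconditioner for the finite element solution of linear elasticity problems. SIAM J. Sci. Statist. Comput., 13(1992), pp. 364-378.

[14] Tan, Z., Gong, W. and Yan, N., Overlapping domain decomposition preconditioners for unconstrained elliptic optimal control problems. Int. J. Numer. Anal. Model., 14(2017), pp. 550-570.

[15] Toselli, A. and Widlund, O.B., Domain Decomposition Methods: Algorithms and Theory. Springer, Berlin, 2005.

[16] Zulehner, W., Nonstandard norms and robust estimates for saddle point problems. SIAM J. Matrix Anal. Appl., 32(2011), pp. 536-560.
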